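# No Fountain of Youth: Limits of Peer-Assisted Aging Control Among Selfish Smartphones

Claude

*Autonomous unpublished manuscript*

## Abstract

A smartphone keeps its content recent by spending energy on WiFi scans or money on 3G. Altman, El-Azouzi, Menasché and Xu solved this aging control problem for a lone user, and suggested that transfers between peers could be modeled by raising the WiFi contact probability $p$. We bound how far peers can improve on the lone optimum. We assume that users are identical and selfish, that a transfer needs both radios on, and that a download can be passed on only from the next time slot. Let $G$ be the activation cost and $P$ the WiFi price.

For a finite group with a known finite horizon and a 3G price of at most $G/p+P$, every Nash equilibrium gives each user exactly his lone cost, whatever the utility and the meeting pattern. This price is sharp. With free WiFi and any higher 3G price, there are a utility and a group for which, over long horizons, some Nash equilibrium costs at most about $p$ times the lone cost.

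For a uniformly mixed continuum of users, the equilibrium average cost is at least that of a lone user whose 3G price is capped at $G/p+P$, and equality can occur. With linear utility and non-uniform Markovian mixing, it is at least $1/\sqrt2$ times the lone cost, minus $2/p$. The constant $\sqrt2$ is best possible.

## 1 Introduction

Phones that follow the same news feed often travel together. Each one drains its battery looking for access points, or pays for 3G, to fetch content that a neighbor may already hold. Letting phones hand messages to one another is a natural way to cut these costs.

Altman *et al.* [1] studied a user who has no such help. He pays $G$ for each slot in which his radio is on, finds WiFi with probability $p$, and pays $P$ or $P_{3G}$ per download. They showed that he should sleep until his message reaches a threshold age. They also identified a critical 3G price,
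$$P^\star=G/p+P,$$
at or below which an active user may as well fall back on 3G whenever WiFi is missing. They left peers to future work, expecting that uniformly spread peers would act like a larger $p$ [1, §7].

A peer, however, is not an access point. He is also controlling his age, so he sleeps exactly when his message is worth having. *Our goal is to determine how much of the benefit of sharing survives this fact.* We ask two questions:

1. by how much can selfish peers improve on the optimal cost of a lone user?
2. how does the answer depend on prices, population size and mobility?

We answer them for identical users who exchange stored messages while both are active. Our contributions are the following.

**Finite groups:** Over a known finite horizon, peers are worth exactly nothing in every Nash equilibrium if $P_{3G}\le P^\star$. For free WiFi and every $P_{3G}>P^\star$, we construct an instance with an equilibrium whose cost is close to the fully cooperative optimum.

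**Uniformly mixed populations:** In a continuum of users, peers are worth at most as much as capping the 3G price at $P^\star$. This holds for every utility, even if users synchronize on a common clock, and the bound is attained.

**Non-uniform mixing:** For linear utility, and a continuum of users whose meetings depend on a Markovian location, peers divide the cost by at most $\sqrt2$, up to an additive $2/p$. A circular bus route attains this factor in the limit.

We explain the incentives in §2 and give the model in §3. The results are in §4, and §5 draws their consequences for publishers. Limitations, related work and conclusions follow in §6–§8. The proofs are in the appendices.

## 2 Why Peer Assistance?

### 2.1 Cooperative Standpoint

Suppose that WiFi is free, there is no 3G, and a message of age $x$ costs $x-1$ per slot. For large $G$, a lone user pays about $\sqrt{2G/p}$ per slot.

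Now let a large crowd, all within radio range, wake up together every $n$ slots, with a tiny fraction also scanning one slot earlier. Everyone's age is then at most $2,\dots,n+1$ over a cycle. The cost is at most about $(n+1)/2+G/n$, which is about $\sqrt{2G}$ for the best $n$. Cooperation thus acts like raising $p$ to one.

### 2.2 Selfish Standpoint

Consider the active user with the youngest message. No peer can help him, so only the prospect of a download can justify his activation, and he faces the full price of that download. This limits how young a shared message can be.

Two effects could defeat this argument. In a small group, the user might be repaid later. In a non-uniform network, he might download early because of the meetings he expects. We show that both effects are real, and we bound them.

## 3 Model

Time is slotted. The *age* of a message is the number of slots since it was downloaded from a service provider, so passing it between peers does not reset it.

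**Utility.** All users have the same non-increasing utility $U$, which is constant from age $M$ on. We work with costs and write
$$f(x)=U(1)-U(x),\qquad F(n)=\sum_{x=1}^n f(x).$$
The cost of a slot is $f(x)$ plus the user's payments in that slot. The reward of [1] is $U(1)$ minus this cost.

**State Dynamics.** In each slot, every user first decides whether to be active, at cost $G>0$. An active user may receive free *offers* of messages from peers. Let $z$ be the smallest age among these offers and his own message.

If he has a WiFi contact, he downloads at price $P$. Otherwise, having seen the offers, he may download over 3G at price $P_{3G}$. Every download earns a bonus $B$, with $0\le B\le P\le P_{3G}\le\infty$. His next age is $1$ after a download and $z+1$ otherwise. An inactive user goes from age $x$ to $x+1$. Without offers, this is the model of [1].

**Assumption 3.1 (Independent contacts).** *Given the past and the activation decisions of the current slot, each user has a WiFi contact with probability $p\in(0,1)$.*

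**Assumption 3.2 (Store and forward).** *Every message offered in a slot was held, at the start of that slot, by a user who is active in it.*

**Problem Definition.** We consider two settings.

> FINITE GROUP. There are $N$ users, with initial ages $x_1,\dots,x_N$. Each minimizes his expected total cost over slots $1,\dots,H$. Each remembers his own history and may observe any other part of the past. Subject to the two assumptions, the offers are arbitrary and contacts may be correlated across users. The solution concept is Nash equilibrium in randomized, history-dependent strategies.

> LARGE POPULATION. There is a continuum of users, and ages of $M$ or more are identified with $M$. Each user observes a *context* $\ell$, such as his location, which follows an exogenous finite irreducible Markov chain. In context $\ell$ the age of his best offer is a fresh draw from a law $\nu_\ell$, where $M$ stands for no offer. His contacts are independent of his contexts and offers.
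>
> An *equilibrium* consists of laws $\nu_\ell$, a stationary policy and an invariant distribution such that (i) the resulting average cost $g$ is optimal given the $\nu_\ell$, and (ii) every offered age below $M$ is an age at which a positive mass of users is active.

The population is *uniformly mixed* if the context is a common clock $t \bmod K$, for some $K\ge1$, and (ii) holds separately at each clock value. We place no limit on the number of peers a user meets.

**The Benchmark.** Let
$$\kappa=G+pP+(1-p)\min\{P_{3G},P^\star\}-B. \tag{1}$$
This is the expected price of one sure download when the 3G price is capped at $P^\star$. If $P_{3G}\ge P^\star$, then $\kappa=G/p+P-B$. Define $D_{H+1}=0$ and
$$D_t(x)=f(x)+\min\{D_{t+1}(x+1),\ \kappa+D_{t+1}(1)\},\qquad \varphi=\inf_{n\ge1}\frac{F(n)+\kappa}{n}. \tag{2}$$
Appendix A.1 shows that $D_1(x)$ and $\varphi$ are the optimal total and average costs of a lone user with the capped price. We write $g^\circ$ for the optimal average cost of a lone user with the actual price. Thus $\varphi\le g^\circ$, with equality if $P_{3G}\le P^\star$.

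## 4 Model Analysis

We treat in turn (a) finite groups, (b) uniformly mixed populations and (c) general mixing under linear utility.

### 4.1 Finite Groups

**Proposition 4.1.** *Let $P_{3G}\le P^\star$. In every Nash equilibrium of a* FINITE GROUP*, the cost of user $i$ equals his lone optimum $D_1(x_i)$. If the minimum in (2) is never a tie, then almost surely each user activates and downloads in exactly the slots he would choose alone.*

The users may be in permanent radio range and may observe one another perfectly. Barring ties, they still save no energy and take no load off the provider. The next result shows that the condition on the price cannot be relaxed.

**Proposition 4.2.** *Let $P=B=0$, $P_{3G}>P^\star$ and $\eta>0$. There are a utility $U$ and a group size $N$ with the following property. Suppose that contacts are independent across users, and that all active users meet and recognize one another in every slot. Then, for all large $H$, some Nash equilibrium gives every user $i$ a cost of at most $(p+\eta)D_1(x_i)$.*

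No strategy profile can beat the factor $p$. Indeed, let the benchmark user download whenever user $i$ is active. This shows that $D_1(x_i)$ is at most $\kappa/G=1/p$ times the cost of $i$.

In [1], the price $P^\star$ decides whether a lone user has any reason to try WiFi without 3G as a fallback. The same price therefore separates a regime in which no instance benefits from peers from one in which some instances obtain essentially the whole benefit.

### 4.2 Uniformly Mixed Populations

In a continuum, nobody can reward or punish an individual, and the benchmark bounds the cost at every price.

**Proposition 4.3.** *Every equilibrium of a uniformly mixed* LARGE POPULATION *has $g\ge\varphi$. Conversely, suppose that $P_{3G}\ge P^\star$, that all active users meet, and that $\kappa=sf(s+1)-F(s)$ for some $s<M$. Then the threshold policy with threshold $s$ is an equilibrium with $g=\varphi$.*

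Uniformly mixed peers can thus remove the cost of *waiting* for WiFi. They cannot lower the effective price $\kappa$ of an update, as a larger $p$ would.

### 4.3 Linear Utility

Let $U(x)=\max(M-x,0)$, as in the evaluation of [1]. Appendix B.3 shows that
$$\min\{\sqrt{2\kappa}-\tfrac12,\,M-1\}\le\varphi\le g^\circ\le\min\{\sqrt{2\kappa}+1/p,\,M-1\}. \tag{3}$$
Under uniform mixing, therefore, $g\ge g^\circ-2/p$ however large $G$ is.

For example, take the high-cost configuration of [1], with $p=0.53$, $M=16$, $G=27$, free WiFi and no 3G. Then $\varphi>9.594$, and threshold $9$ gives $g^\circ<9.681$. Selfish, uniformly mixed peers save less than 1%. The cooperative scheme of §2.1 costs at most $7.86$.

Non-uniform mixing can do better, but only by a constant factor.

**Proposition 4.4.** *With linear utility, every equilibrium of a* LARGE POPULATION *satisfies*
$$g\ \ge\ \min\{\sqrt\kappa-1/p,\ M-1\}\ \ge\ \frac{g^\circ}{\sqrt2}-\frac2p .$$

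**Proposition 4.5.** *There is a sequence of* LARGE POPULATION *equilibria, with linear utility, $P=B=0$ and no 3G, along which $pg^\circ\to\infty$ and $g/g^\circ\to1/\sqrt2$.*

In the example, users on a bus route approach a stretch where messages of age $Y\approx\sqrt\kappa$ are on offer. A user of age $Y$ who is $Y$ slots from this stretch gains about $Y^2$ from one last download. He therefore wakes up well before the lone threshold, which is about $\sqrt{2\kappa}$. Users in his position supply the very offers he is anticipating.

## 5 The Publisher Bonus Package

The bonus of [1] enters our bounds only through $\kappa$, and it does not move $P^\star$. Without 3G, even full sponsorship ($B=P$) leaves $\kappa=G/p$.

A publisher could instead pay for *seeds*, that is, devices that are always on and offer a message of age one. The next corollary bounds what seeds achieve, even when selfish users relay their messages.

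**Corollary 5.1.** *Let $P=B=0$ and $P_{3G}=\infty$. Suppose that each active user of a uniformly mixed population also meets a seed with probability $q$, independently of everything else. Then every equilibrium has $g\ge\varphi$, with $\varphi$ evaluated at $\kappa=G/(p+q-pq)$.*

The suggestion to adapt $p$ thus survives in this bound, but only the seeds count toward the new $p$.

## 6 Discussion of Assumptions, Limitations and Future Work

**Store and forward assumption:** Our bounds do not cover sleeping phones that answer requests, or connections shared within a slot. Either feature would make peers behave more like access points.

**Known horizon assumption:** Proposition 4.1 relies on a commonly known last slot, such as the end of a bus shift. We make no such claim for a finite group that interacts forever. Propositions 4.3–4.5 use the average cost criterion of [1] and have no last slot.

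**Identical users assumption:** If utilities or energy costs differ, a patient user may profit from an impatient one. Our bounds do not address this.

**Scope of the examples:** Proposition 4.2 uses a specially chosen utility, and its punishments need not be subgame perfect. Proposition 4.5 uses one-way offers and lets $p\to0$. We do not know the analogue of Proposition 4.4 for general utilities.

## 7 Related Work

Chaintreau *et al.* [2] and Yates [3] analyze age under gossip when nodes take part unconditionally. Hasan and Arafa [4] optimize a costly transmitter that serves two gossiping receivers.

Strategic models have concentrated on who acquires information. Users choose whether to subscribe in Kaswan *et al.* [5], and how much perishable content to contribute in Ramachandran and Chaintreau [6]. In Aldous [7], the requester pays and the informed agent answers for free. A recent preprint [8] studies a selfish relay that throttles its forwarding. In our model, one costly action both acquires information and makes the user reachable. We know of no earlier bound on the value of peers for aging control with this feature.

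The closest model is that of Duffie, Malamud and Manso [9], in which agents search for peers to pool signals about a fixed unknown. They show that well-informed agents reduce their search, which hurts others, and that equilibria can be multiple and Pareto-ranked. That externality is the one described in §2.2. In our setting information decays and can be bought from a source, and this yields exact bounds on the *best* equilibrium.

We borrow several ideas. The quantity $\kappa$ is Weitzman's reservation price [10] for one activation. Arguing from the most extreme participant is in the spirit of Diamond's paradox [11] and of the finitely repeated prisoner's dilemma. Sustaining cooperation with a final reward phase is due to Benoit and Krishna [12]. Our work in Proposition 4.2 is to show that such a reward can be built at every price above $P^\star$.

## 8 Conclusion

Under store-and-forward sharing among identical selfish users, the lone optimum of [1] is hard to improve. It cannot be improved at all over a finite horizon when $P_{3G}\le G/p+P$, although reciprocity can bring large gains at any higher price. In a continuum with linear utility, and up to an additive $2/p$, the best possible improvement factor is $1$ under uniform mixing and $\sqrt2$ in general. Full cooperation can approach a factor of $1/\sqrt p$.

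## Appendix A: Derivation of Results for Finite Groups

### A.1 One-slot inequalities

Let $\pi$ equal $P-B$ if the user has a contact and $P_{3G}-B$ otherwise. Put $\psi(\Delta)=G+E\min\{\pi,\Delta\}$. This function is non-decreasing, and (1) gives $\psi(\kappa)=\kappa$. Since $\psi(\Delta)-\Delta=G-E(\Delta-\pi)_+$, we have
$$\psi(\Delta)>\Delta\ \text{ for }\Delta<\kappa,\qquad \psi(\Delta)\ge\kappa\ \text{ for }\Delta\ge\kappa. \tag{4}$$
In the two lemmas, expectations are conditional on the past and on the current activation decisions.

**Lemma A.1.** *Let $W$ be a function of the next age. If a user is active and $W(z+1)-W(1)\ge\Delta$ almost surely, then*
$$E[\text{payment}+W(\text{next age})]\ge W(1)+\psi(\Delta).$$
*In particular, if a user of age $x$ gets no younger offer and weakly prefers being active under $W$, then $W(x+1)-W(1)\ge\kappa$.*

*Proof.* In every outcome, the quantity in brackets is at least $G+\min\{\pi+W(1),\,W(z+1)\}$. The second claim follows from (4). ∎

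Call age $x$ *due* in slot $t$ if $D_{t+1}(x+1)\ge\kappa+D_{t+1}(1)$. Since $D_{t+1}$ is non-decreasing, every age above a due age is due.

**Lemma A.2.** *Suppose a user has age $x$ in slot $t$, and almost surely every younger offer he gets has a due age. Then*
$$f(x)+E[\text{payment}+D_{t+1}(\text{next age})]\ge D_t(x).$$
*The inequality is strict if he is active and $x$ is not due.*

*Proof.* If he is inactive, use (2). If he is active and $x$ is due, then $z$ is due, and Lemma A.1 applies with $\Delta=\kappa$. If he is active and $x$ is not due, then no younger age is due, so $z=x$. By Lemma A.1 and (4), the expectation then exceeds $D_{t+1}(x+1)$. ∎

Summing over slots shows that a lone user pays at least $D_t(x)$ from slot $t$ on. If $P_{3G}\le P^\star$, any user can secure exactly $D_t(x)$ by following (2), with 3G as a fallback.

Cutting a download schedule at its downloads gives
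$$D_t(x)\ge(H-t+1)\varphi-\kappa. \tag{5}$$
Periodic schedules then show that $D_1(x)/H\to\varphi$.

### A.2 Proof of Proposition 4.1

The *timestamp* of a message of age $x$ in slot $t$ is $t-x$. Call an activation *premature* if the user's age is not due.

Suppose that premature activations have positive probability in some equilibrium. Choose a user $i$, a slot $t$ and a timestamp $u$ such that the event
$$\mathcal E=\{i\text{ activates prematurely in slot }t,\text{ holding timestamp }u\}$$
has positive probability, with $u$ as large as possible.

On $\mathcal E$, user $i$ holds timestamps of at least $u$ from slot $t$ on. Any younger message offered to him has a timestamp above $u$ and is held by an active user. By the choice of $u$, its age is almost surely due. So Lemma A.2 applies to $i$ in slots $t,\dots,H$, strictly in slot $t$. His expected cost from slot $t$ on, given $\mathcal E$, therefore exceeds $D_t(t-u)$.

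But $i$ knows before acting whether $\mathcal E$ is about to occur. He can then switch to the schedule (2) and pay $D_t(t-u)$, whatever the others do. This is a profitable deviation, a contradiction.

Hence no activation is premature, and Lemma A.2 applies in every slot. User $i$ pays at least $D_1(x_i)$. Since he can secure this cost, equality holds.

It follows that Lemma A.2 is almost surely an equality in every slot. Suppose there are no ties. A user of due age must then be active. Moreover, $P_{3G}\le P^\star$ implies $\pi\le\kappa$, so
$$D_{t+1}(z+1)>\kappa+D_{t+1}(1)\ge\pi+D_{t+1}(1).$$
Equality therefore forces him to download. So he activates and downloads exactly when his age is due, as a lone user does. ∎

### A.3 Proof of Proposition 4.2

Here $\kappa=G/p$. Choose integers $s\ge3$, $m\ge2$ and $r\ge1$ such that
$$p\Big(1+\frac1r\Big)\frac{s}{s-1}+2(1-p)^m<\min\{p+\eta,1\}. \tag{6}$$
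Let $N=mr$. Fix $0<\sigma<\min\{\kappa/s,\ P_{3G}-\kappa\}$ and put $v=(\kappa+\sigma)/s$, so that $\sigma<v\le2\kappa/s$. For a small $\varepsilon\in(0,v)$, let
$$U(x)=v\ \ (x\le s),\qquad U(s+1)=\varepsilon,\qquad U(x)=0\ \ (x\ge s+2).$$

Call slot $t$ *open* if $t\le H-s$. Let $\rho$ be the following rule: be active exactly when the slot is open and your age is at least $s$, and never use 3G. Steps 1–3 are phrased in rewards.

**Step 1: for a lone user and $\varepsilon=0$, the rule $\rho$ is optimal with a margin.** Let $n_t$ be the expected number of downloads under $\rho$ from slot $t$ on, starting at an age of at least $s$. Then $n_t=0$ if $t$ is not open, and otherwise
$$n_t-n_{t+1}=p(1+n_{t+s}-n_{t+1}).$$
In slots $t+1,\dots,t+s-1$ the user downloads at most once, and does so with probability at most $1-(1-p)^{s-1}$. Backward induction therefore shows that $n_t$ is non-increasing and that
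$$0\le n_{t+1}-n_{t+s}\le1-(1-p)^{s-1}.$$

Each download earns $sv$ and costs $\kappa$ in expected energy. The reward-to-go is thus
$$R_t(x)=v\min\{(s-x+1)_+,\,H-t+1\}+\sigma\, n_{t+(s-x)_+}.$$
Let $\Delta=R_{t+1}(1)-R_{t+1}(x+1)$. Where $\rho$ is active, $\kappa+\sigma(1-p)^{s-1}\le\Delta\le\kappa+\sigma$. Elsewhere, $\Delta\le(s-1)v=\kappa-(v-\sigma)$.

Activating gains $p(\Delta-\kappa)$, and buying 3G gains $\Delta-P_{3G}$. So any single departure from $\rho$ loses at least
$$\delta=\min\{p\sigma(1-p)^{s-1},\ p(v-\sigma),\ P_{3G}-\kappa-\sigma\}>0 .$$

**Step 2: for small $\varepsilon$, the rule $\rho$ is a best response to itself from every state.** When the others follow $\rho$, their offers have age at least $s$. Such offers do not affect $\min\{x,s+1\}$ for the receiver. So if everyone follows $\rho$ from the age vector $\mathbf x$, user $i$ earns $R_t(x_i)+\varepsilon\Gamma_t(\mathbf x)$, where $\Gamma_t$ is his expected number of remaining slots at age $s+1$.

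Consider $s$ consecutive open slots in which nobody has a contact until the last one, when everybody does. This event has probability $\beta=(1-p)^{N(s-1)}p^N$, and it sets all ages to one, whatever they were. Coupling two starting vectors gives
$$|\Gamma_t(\mathbf x)-\Gamma_t(\mathbf x')|\le C:=s/\beta+2s.$$

Take $\varepsilon<\delta/C$. Then no single departure from $\rho$ is profitable, even for a user who sees all ages. By backward induction, $\rho$ is a best response. The same argument shows that $\rho$ remains optimal for a lone user.

**Step 3: under $\rho$, peers give a small gain that accumulates.** Compare user $i$ with a lone user who has the same initial age and contacts. They activate in the same slots, and $i$ is never older.

Fix $j\ne i$ and consider the following pattern on $2s+1$ open slots:

- nobody has a contact for $s-1$ slots;
- only $i$ has a contact in the next slot, $\tau$;
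- only $j$ has a contact in slot $\tau+1$;
- nobody has a contact for $s$ more slots.

In slot $\tau+s+1$ both users are active and $j$ has age $s$. In the next slot $i$ has age $s+1$, while the lone user has age $s+2$. The pattern has a fixed positive probability in each block of $2s+1$ open slots. So over the last $L$ slots, from any state, $i$ beats his lone optimum by at least some $\Lambda(L)$, with $\Lambda(L)\to\infty$.

Let $S(x)$ be the lone optimal cost for these $L$ slots. A user of age $x$ can copy a user of age one, and their costs agree after $s+1$ slots. Hence $S(x)\le S(1)+(s+1)v$.

**Step 4: this gain enforces cooperation earlier on.** Split the users into $r$ teams of $m$, and put $k=s-1$. For each $j\ge1$ with $jk\le H-L$, team $j\bmod r$ is *on duty* in slot $jk-1$, and everybody is on duty in slot $jk$.

Suppose all users are active when on duty. With probability $1-(1-p)^m$, the team downloads in slot $jk-1$. In that case all ages are at most $s$ in slots $jk+1,\dots,(j+1)k$.

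Call a user *dutiful* if he never uses 3G, is active exactly on duty up to slot $H-L$, and then follows $\rho$. Suppose the others attend their duties and follow $\rho$ in the last $L$ slots. A user who becomes dutiful with $n+L$ slots left pays at most
$$an+C_1+S(1)-\Lambda(L), \tag{7}$$
where $a=G(1+1/r)/k+v(1-p)^m$ and $C_1=2G+(2s+1)v$.

Let $b=(\kappa-\varepsilon)/s$. For $n\le s$ we have $F(n)+\kappa=\kappa\ge nb$. For $n>s$ we have $F(n)+\kappa=(n-s)v+\kappa-\varepsilon\ge nb$. Hence $\varphi\ge b$. By (6), we may shrink $\varepsilon$ so that $a/b<\min\{p+\eta,1\}$. Then fix $L$ with $\Lambda(L)\ge C_1+\kappa+2b$.

Consider the restricted game in which users must attend their duties and must follow $\rho$ in the last $L$ slots, but are otherwise free. It is finite, so it has a mixed Nash equilibrium. Extend this equilibrium by one rule: a user on duty who sees that another user on duty is absent stays inactive forever.

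Suppose $i$ first skips a duty with $n+L$ slots left. If everybody is on duty in that slot, all notice. Otherwise his teammates notice, and their absence in the next slot alerts the rest. Either way, $i$ is alone after at most two slots, and throughout the last $L$. By (5) he pays at least
$$(n-2)b-\kappa+S(1),$$
which is no less than (7).

So any strategy of $i$ is weakly improved by becoming dutiful instead of skipping his first duty. By Step 2, it is also weakly improved by following $\rho$ at the end. The improved strategy belongs to the restricted game, where $i$ has no profitable deviation. The extended profile is therefore a Nash equilibrium.

Being dutiful throughout is allowed, so the equilibrium cost is at most $aH+O(1)$. Since $D_1(x_i)\ge bH-\kappa$ and $a/b<p+\eta$, the result follows for large $H$. ∎

## Appendix B: Derivation of Results for Large Populations

### B.1 Optimality conditions

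Given the offer laws, a user faces a finite communicating Markov decision process. Its optimal average cost $g$ is constant, and any limit point $h$ of the relative discounted values solves the optimality equation [13, Chapters 8–9]:
$$g+h(\ell,x)=f(x)+\min_{\text{actions}}E[\text{payment}+h(\text{next context},\text{next age})]. \tag{8}$$
A younger user can copy an older one, so this $h$ is non-decreasing in $x$. Averaging (8) over the invariant distribution shows that every action used by a positive mass in equilibrium attains the minimum.

We will compare two users $A$ and $A'$ who have the same contexts, contacts and offers. User $A$ starts at age $x$ and follows a deterministic minimizer of (8). User $A'$ starts at age $x'$ and *shadows* $A$: he is active whenever $A$ is, and buys 3G exactly when $A$ does. He may also be active in extra slots. Once $A'$ is no older than $A$, he stays so.

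If this happens within finite expected time, then iterating (8) gives
$$h(\ell,x')-h(\ell,x)\le E[\text{total excess cost of }A'\text{ over }A]. \tag{9}$$

### B.2 Proof of Proposition 4.3 and Corollary 5.1

**Lower bound.** Fix $H$ and let $V_t(x)=h(t\bmod K,x)-\min h+(H+1-t)g$. Then $V_{H+1}\ge0=D_{H+1}$, and
$$V_t(x)=f(x)+\min E[\text{payment}+V_{t+1}(\text{next age})].$$
We show by backward induction that $V_t\ge D_t$.

If nobody is active at this clock value, there are no offers, and Lemma A.2 gives the induction step. Otherwise, let $y$ be the youngest active age at this clock value. A user of age $y$ gets no younger offer, so Lemma A.1 gives $V_{t+1}(y+1)-V_{t+1}(1)\ge\kappa$.

An active user of age $x\ge y$ has $z\ge y$. By Lemma A.1, his cost-to-go is at least
$$f(x)+\kappa+V_{t+1}(1)\ge D_t(x).$$
Every other user gets no younger offer, and Lemma A.2 applies to him. This completes the induction.

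By (5), $Hg+O(1)\ge H\varphi-\kappa$. Letting $H\to\infty$ gives $g\ge\varphi$.

For Corollary 5.1, note that an offer from a seed is no better than a free download. So both lemmas hold with $\pi=0$ whenever a seed is met, and with $z$ computed from the other offers. The solution of $\psi(\kappa)=\kappa$ becomes $G/(p+q-pq)$, and the argument above is unchanged.

**Equality.** Take $K=1$. Let users be active exactly at ages of at least $s$, and never use 3G. A positive mass is then active at age $s$, so every active user is offered age $s$.

Put $g=f(s+1)$ and
$$h(x)=(x-1)g-F(x-1)\ \ (x\le s+1),\qquad h(x)=\kappa+f(x)-g\ \ (x\ge s+1).$$
This function is non-decreasing, with $h(1)=0$ and $h(s+1)=\kappa$.

For $x<s$, inactivity attains the minimum in (8), by Lemma A.1 and (4). For $x\ge s$, activity without 3G gives $G+p(P-B)+(1-p)\kappa=\kappa$, and no other action gives less. Substitution confirms (8) in both cases, so the policy is optimal.

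Finally, $ng-F(n)$ is maximized at $n=s$, where it equals $\kappa$. Hence $g=\varphi$. ∎

### B.3 Derivation of (3)

For $n\le M$,
$$\frac{F(n)+\kappa}{n}=\frac{n-1}2+\frac\kappa n\ge\sqrt{2\kappa}-\frac12.$$
For $n>M$, the ratio is a weighted average of its value at $M$ and of $M-1$. This proves the lower bound.

Never activating costs $M-1$. If $P_{3G}<P^\star$, downloading every $\lceil\sqrt{2\kappa}\rceil$ slots costs at most $\sqrt{2\kappa}$. Otherwise, use WiFi alone with threshold $s$. A cycle has mean length $\mu=s-1+1/p$ and variance $(1-p)/p^2$, so the average cost is at most
$$\frac{\mu-1}{2}+\frac{\kappa+(1-p)/(2p^2)}{\mu}.$$
For $s=\lfloor\sqrt{2\kappa}\rfloor+1$, this is at most $\sqrt{2\kappa}+1/p$. ∎

### B.4 Proof of Proposition 4.4

If nobody is active, then $g=M-1$. Otherwise, let $y$ be the youngest age at which a positive mass is active in any context, and let $\ell$ be such a context. Put $W(x)=E[h(\text{next context},x)\mid\ell]$. By Lemma A.1,
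$$\kappa\le W(y+1)-W(1). \tag{10}$$

Start $A$ at age $1$ and $A'$ at age $y+1$ in the next slot, which we number $1$. Let $T$ be the first slot in which $A$ downloads or gets a younger offer, truncated at $M$. In each slot $n\le T$, user $A$ has age $n$. We bound the right side of (10) in two ways.

**Skipping the download.** Let $A'$ shadow $A$ with no extra activity. He pays at most $y$ more per slot up to $T$, and their ages agree afterwards. By (9) and (10),
$$\kappa\le y\,E[T]. \tag{11}$$

**Postponing the download.** Suppose $P_{3G}\ge P^\star$. Let $d$ be the first slot with a contact, and let $A'$ also be active in slots $1,\dots,d$. This adds at most $\kappa$ to his expected payments.

His age costs at most $y$ more than that of $A$ in each slot up to $d$, and no more afterwards. In each slot $n$ with $d<n\le T$, it costs at least $d$ less. By (9) and (10),
$$\kappa\le\kappa+yE[d]-E[d(T-d)_+],\qquad\text{so}\qquad E[dT]\le yE[d]+E[d^2].$$

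Now condition on the contexts and offers. Until slot $T$, user $A$ acts as he would with no contacts at all. So $T$ is the minimum of a constant and the first contact slot within a fixed set of slots. Both $T$ and $d$ are therefore non-increasing functions of the independent contact indicators.

Harris's inequality [14] states that two such functions are non-negatively correlated. Since $d$ is independent of the contexts and offers, we get $E[dT]\ge E[d]E[T]$. With $E[d]=1/p$ and $E[d^2]=(2-p)/p^2$, this yields
$$E[T]\le y+2/p. \tag{12}$$
If $P_{3G}<P^\star$, let $A'$ make a sure download in slot $1$. The same computation with $d=1$ again gives (12).

Combining (11) and (12) gives $\kappa\le(y+1/p)^2$, that is, $y\ge\sqrt\kappa-1/p$.

**From ages to costs.** Let $k=\min\{y,\lfloor\sqrt\kappa\rfloor,M-1\}$ and $w(x)=\sum_{j<x}(k-f(j))_+$. For $x\ge k+1$ we have $w(x)=k(k+1)/2\le\kappa$.

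All offers have age at least $y\ge k$, so $w(z+1)=w(x+1)$ always. By Lemma A.1 and (4), every action satisfies
$$f(x)+E[\text{payment}+w(\text{next age})]\ge f(x)+w(x+1)\ge k+w(x).$$
Averaging over the invariant distribution gives $g\ge k\ge\min\{\sqrt\kappa-1/p,\,M-1\}$. The second inequality of the proposition follows from (3). ∎

### B.5 Proof of Proposition 4.5

Fix $\eta\in(0,1/4]$ and let $p\to0$ with $G=p^{-3/2}$, so that $\kappa=p^{-5/2}$. Put
$$Y=\lceil(1+\eta)\sqrt\kappa\,\rceil,\qquad m=\lceil\sqrt G\,\rceil,\qquad M=\lceil\kappa\rceil+2 .$$
Then $Ym=o(\kappa)$, $m^2=o(\kappa)$ and $mp\to0$. For small $p$ we also have $M>2Y$.

**The route.** The context is a position on a cycle, labeled $-(M+Y),\dots,K$, with $K\ge2Y$ large. Users are spread evenly and advance one position per slot. A message of age $Y$ is offered

- never, at positions up to $0$;
- with probability $q$, at positions $1,\dots,Y$;
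- always, at positions $Y+1,\dots,K$.

We will choose $q$ so that $Y$ is exactly the youngest age among the users active at position $0$. Those users then supply all the offers.

Write $h_j(x)$ for $h(j,x)$, and let $\Delta(q)=h_1(Y+1)-h_1(1)$. In every lap and under every policy, a user reaches position $-Y$ at age $M$ with probability at least $(1-p)^M$. Normalized at this state, the solution of (8) is therefore unique and bounded uniformly in $q$. So $\Delta$ is continuous.

**The value of youth when offers are available.** Suppose offers are certain at positions $j,\dots,j+a-1$, where $1\le a\le Y$. We claim that
$$h_j(Y+1)-h_j(Y+1-a)\le a^2/2+2am+m^2. \tag{13}$$

Let the older user shadow the younger one. During these $a$ slots, let him also be active in every $m$-th slot and in the last one. His age stays at most $Y+m$, so in the $n$-th slot it exceeds the other user's age by at most $a-n+m$. After slot $a$ he is no older. His extra energy is at most $G\lceil a/m\rceil\le am+m^2$. Summing and applying (9) proves (13).

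Taking $j=1$ and $a=Y$ gives $\Delta(1)\le Y^2/2+o(\kappa)<\kappa$.

**The case $q=0$.** A user of age $1$ at position $1$ can stay inactive, so
$$h_1(1)\le F(Y)-Yg+h_{Y+1}(Y+1).$$

Now follow an optimal user of age $Y+1$ from position $1$. Let $J$ be his number of downloads at positions $1,\dots,Y$. Let $\Sigma$ be his total age cost there, and $\xi$ his age at position $Y+1$. His expected energy cost is $\kappa E[J]$. Hence $\Delta(0)\ge E[X]$, where
$$X=\kappa J+\Sigma-F(Y)+h_{Y+1}(\xi)-h_{Y+1}(Y+1).$$
If $J\ge1$, let $a$ be the position of his last download, so that $\xi=Y+1-a$. There are three cases.

- **$J=0$.** Then $X\ge Y^2\ge(1+2\eta)\kappa$.
- **$J=1$.** Then $\Sigma-F(Y)=aY-a(Y-a)=a^2$. By (13), $X\ge\kappa+a^2/2-2am-m^2$. This is at least $\kappa-3m^2$ always, and at least $\kappa+5m^2$ if $a\ge6m$.
- **$J\ge2$.** The positions after $a$ cost $F(Y-a)\ge F(Y)-aY+a^2/2$. By (13), $X\ge J\kappa+\Sigma_a-aY-o(\kappa)$, where $\Sigma_a$ is the age cost up to position $a$. If $J=2$, every slot up to the first download costs at least $Y$, so $\Sigma_a\ge F(a)$ and $X\ge2\kappa-Y^2/2-o(\kappa)$. If $J\ge3$, then $X\ge3\kappa-Y^2-o(\kappa)$. Both bounds exceed $1.1\kappa$ for small $p$.

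So for small $p$ we always have $X\ge\kappa-3m^2$. We have $X\ge\kappa+5m^2$ unless a contact occurs in the first $6m$ positions, which has probability at most $6mp<1/2$. Hence $\Delta(0)>\kappa$.

**The equilibrium.** Choose $q$ with $\Delta(q)=\kappa$. There are no offers at position $0$, and $h$ is monotone. So it is optimal there to be active exactly at ages of at least $Y$. Use this rule at position $0$, and any minimizer of (8) elsewhere.

It remains to check that age $Y$ has positive mass at position $0$. By (8) and monotonicity,
$$h_j(M)-h_j(1)\ge f(M)=M-1>\kappa\quad\text{for every }j.$$
So the users of age $M$ at position $-Y$, who have positive mass, are active. With probability $p(1-p)^{Y-1}$, such a user downloads there and has no further contact before position $0$. He reaches that position at age $Y$. Condition (ii) holds, and we have an equilibrium.

**Its cost.** A user could activate every $m$ slots on the long stretch of certain offers. For $K$ large enough, this shows that
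$$g\le Y+2m+1=(1+\eta+o(1))\sqrt\kappa.$$
By (3), $g^\circ=(1+o(1))\sqrt{2\kappa}$, so $pg^\circ\to\infty$. Letting $\eta\to0$ slowly and applying Proposition 4.4 gives $g/g^\circ\to1/\sqrt2$. ∎
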